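\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\lz}{\ell_\text{z}}
\newcommand{\ly}{\ell_\text{y}}

\begin{document}

\title{\bf A short proof of identification in citation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Citations point backward in time, so a citation network reveals only the upper triangle of its adjacency matrix. The main theoretical result of Hayes and Rohe is that, when the expected adjacency matrix and its top right corner have the same rank, the upper triangle determines a large part of the lower triangle. We prove this with a chain of four equalities, obtained by expanding one candidate matrix in its rows and the other in its columns. The proof uses no inverses, determinants, elimination or Schur complements. We also show that two subscripts are interchanged in the two-parameter form of the original statement. Our proof covers the corrected statement, and the printed statement at every parameter value for which it is true.
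\end{abstract}

\section{Introduction}

Suppose we want to measure how closely an old paper is related to a new one. The old paper had no opportunity to cite the new one, so its reference list cannot tell us directly. \citet{hayes2024} treat all such pairs as missing data in a low-rank network model. Their Proposition 2.1 justifies this approach: under a rank condition on one observed block, the missing expectations are identified, except for those in the last few rows and the first few columns.

We give a simpler proof of this result. Take two matrices that fit the observations, and a missing entry. In the first matrix, write the row of that entry as a combination of observed rows. In the second, write its column as a combination of observed columns. The two candidate values are then the two ways of bracketing a single product $aMb$, so they are equal. Beyond the definition of rank, we use one fact: in a space of dimension at most $k$, any $k$ independent vectors span.

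The underlying uniqueness statement is classical, and its usual proofs solve for the missing entry. \citet{hayes2024} do so with a rank inequality for generalized Schur complements, quoted from \citet{tian2004}. \citet[Theorem 2.2]{wang2022} uses block elimination with a pseudoinverse, and \citet[Lemma 3]{epperly2021} eliminate after reducing to an invertible block. One can instead prove the exact CUR decomposition \citep[Theorem 4.1]{hamm2020}, or select a nonsingular $k \times k$ submatrix and solve a vanishing minor of order $k+1$ \citep{kiraly2015}. Uniqueness for triangular patterns goes back at least to \citet{kaashoek1988}.

Closest to our proof is an inverse-free argument that we recall from partial realization theory, in the work of Kalman and of \citet{tether1970}. Bracketing a triple product in two ways is also how one shows that left and right inverses agree, and that generalized Schur complements are well defined \citep{ando1979}. We claim no credit for this device. The further saving here comes from taking the left factor from one candidate matrix and the right factor from the other; Section \ref{sec:discussion} makes the comparison precise.

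\subsection*{Notation}

We write $\cA_{[p:q,\, r:s]}$ for the submatrix of $\cA$ on rows $p, \dots, q$ and columns $r, \dots, s$, endpoints included, and $e_t$ for the $t^{th}$ standard basis vector of $\mathbb R^n$. The projection $P_U$ keeps the entries $(i,j)$ with $i \le j$ and replaces the others by zero. Throughout, $k \ge 1$, $\lz$ and $\ly$ are integers. The proofs are in Appendix \ref{app:proofs}.

\section{Model}

\subsection{Co-factors and chronological observation}

In the co-factor model \citep{rohe2023}, the adjacency matrix of $n$ documents has conditional expectation $\cA = Z B Y^T$. The rows of $Z, Y \in \mathbb R^{n \times k}$ describe how documents cite and are cited, and $B$ is a $k \times k$ mixing matrix. Documents are numbered from newest to oldest, so the pairs with $i \le j$ are observable. All we need from this model is that $\cA$ has rank at most $k$ and that $P_U(\cA)$ is given.

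\subsection{Statistical identification}

Let $M$ be a top right block of $\cA$ that has rank $k$. Proposition \ref{prop:id} says that an entry is identified whenever its row is observed in all the columns of $M$ and its column is observed in all the rows of $M$.

\begin{proposition}
  \label{prop:id}
  Let $\cA, \cB \in \mathbb R^{n \times n}$ have rank at most $k$, with $P_U(\cA) = P_U(\cB)$. Let $1 \le \lz \le n - \ly \le n$, and suppose that $M = \cA_{[1:\lz,\,(n-\ly):n]}$ has rank $k$. Then $\cA_{ij} = \cB_{ij}$ whenever
  \begin{equation}
    \label{eq:range}
    1 \le i \le n - \ly \qquad \text{and} \qquad \lz \le j \le n.
  \end{equation}
\end{proposition}

\citet{hayes2024} assume in addition that $\lz, \ly \in \{k, \dots, n/2\}$ and that both ranks equal $k$. They state the conclusion for
\begin{equation}
  \label{eq:printed}
  1 < i \le n - \lz \qquad \text{and} \qquad \ly < j \le n.
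\end{equation}
When $\lz = \ly$, as in the first arXiv version of their paper, \eqref{eq:range} contains \eqref{eq:printed}. With two different parameters, the subscripts in \eqref{eq:printed} are the wrong way round.

\begin{example}
  Take $n = 6$, $k = 1$, $\lz = 1$ and $\ly = 3$. The rank one matrices $\cA = e_1 e_4^T$ and $\cB = (e_1 + e_5) e_4^T$ have the same upper triangle, and $M = (0, 1, 0, 0)$ has rank one. They differ at $(5,4)$, which satisfies \eqref{eq:printed}.
\end{example}

The slip is only one of labelling. Exchanging the names $\lz$ and $\ly$ in Proposition \ref{prop:id} shows that all of \eqref{eq:printed} is identified when $\cA_{[1:\ly,\,(n-\lz):n]}$ has rank $k$. This is the form that matches the clipping step in the estimator of Hayes and Rohe.

The next result is not needed to prove Proposition \ref{prop:id}. It confirms that nothing has been given up, since no missing entry can be added to \eqref{eq:range}.

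\begin{proposition}
  \label{prop:sharp}
  Let $k \le \lz, \ly \le n/2$, and let $(i,j)$ be a position with $i > j$ that lies outside \eqref{eq:range}. Then there are matrices $\cA, \cB$ of rank exactly $k$ that satisfy the hypotheses of Proposition \ref{prop:id} and have $\cA_{ij} \ne \cB_{ij}$.
\end{proposition}

Thus, for given $n, k, \lz, \ly$, the printed statement is true exactly when every missing entry in \eqref{eq:printed} lies in \eqref{eq:range}, and it then follows from Proposition \ref{prop:id}.

\begin{remark}
  If the diagonal is also treated as unobserved, the proof of Proposition \ref{prop:id} applies to $i < n - \ly$ and $j > \lz$, because the shared entries it uses then lie strictly above the diagonal. If $M$ is meant to have exactly $\ly$ columns, replace $\ly$ by $\ly - 1$. Making both changes gives the range $i \le n - \ly$, $j > \lz$.
\end{remark}

\section{Discussion}
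\label{sec:discussion}

Identification asks only whether two candidate values agree, and we have answered this without solving for either of them. In the notation of Appendix \ref{app:id}, the whole calculation is
\begin{equation*}
  \cA_{ij} = a u = a M b = v b = \cB_{ij}.
\end{equation*}
The Nystr\"om formula of \citet{hayes2024} becomes a consequence. If $M^-$ is any matrix with $M M^- M = M$, then $v M^- u = a M M^- M b = a M b = \cA_{ij}$.

Compared with the proofs by Schur complements, CUR decompositions or minors, the argument removes the auxiliary result on which each of them rests. Compared with the classical inverse-free argument, the gain is smaller. That argument expands both candidates in their rows, with coefficient vectors $a$ and $a'$, shows separately that $u = Mb$ for some $b$, and concludes that
\begin{equation*}
  \cA_{ij} = a u = a M b = v b = a' M b = a' u = \cB_{ij}.
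\end{equation*}
It takes three spanning steps and six equalities, where ours takes two and four. We describe the classical argument from memory, and a shortcut this elementary may have been noticed before. There is little left to remove: our proof uses the rank bound on each matrix once, and neither bound can be dropped, since the lower triangle of that matrix would then be arbitrary.

\begin{thebibliography}{}

\bibitem[Ando(1979)]{ando1979}
Ando, T. (1979).
\newblock Generalized Schur complements.
\newblock {\em Linear Algebra and its Applications\/}~{\em 27}, 173--186.

\bibitem[Epperly et~al.(2021)]{epperly2021}
Epperly, E.~N., N.~Govindarajan, and S.~Chandrasekaran (2021).
\newblock Minimal rank completions for overlapping blocks.
\newblock {\em arXiv:2106.11267\/}.

\bibitem[Hamm and Huang(2020)]{hamm2020}
Hamm, K. and L.~Huang (2020).
\newblock Perspectives on CUR decompositions.
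\newblock {\em Applied and Computational Harmonic Analysis\/}~{\em 48\/}(3), 1088--1099. arXiv:1907.12668.

\bibitem[Hayes and Rohe(2024)]{hayes2024}
Hayes, A. and K.~Rohe (2024).
\newblock Co-factor analysis of citation networks.
\newblock {\em Journal of Computational and Graphical Statistics\/}, doi:10.1080/10618600.2024.2394464. arXiv:2408.14604.

\bibitem[Kaashoek and Woerdeman(1988)]{kaashoek1988}
Kaashoek, M.~A. and H.~J. Woerdeman (1988).
\newblock Unique minimal rank extensions of triangular operators.
\newblock {\em Journal of Mathematical Analysis and Applications\/}~{\em 131\/}(2), 501--516.

\bibitem[Kir\'aly et~al.(2015)]{kiraly2015}
Kir\'aly, F.~J., L.~Theran, and R.~Tomioka (2015).
\newblock The algebraic combinatorial approach for low-rank matrix completion.
\newblock {\em Journal of Machine Learning Research\/}~{\em 16}, 1391--1436.

\bibitem[Rohe and Zeng(2023)]{rohe2023}
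Rohe, K. and M.~Zeng (2023).
\newblock Vintage factor analysis with Varimax performs statistical inference.
\newblock {\em Journal of the Royal Statistical Society Series B\/}~{\em 85\/}(4), 1037--1060.

\bibitem[Tether(1970)]{tether1970}
Tether, A.~J. (1970).
\newblock Construction of minimal linear state-variable models from finite input-output data.
\newblock {\em IEEE Transactions on Automatic Control\/}~{\em 15\/}(4), 427--436.

\bibitem[Tian(2004)]{tian2004}
Tian, Y. (2004).
\newblock More on maximal and minimal ranks of Schur complements with applications.
\newblock {\em Applied Mathematics and Computation\/}~{\em 152\/}(3), 675--692.

\bibitem[Wang(2022)]{wang2022}
Wang, F. (2022).
\newblock Uniqueness of low rank matrix completion and Schur complement.
\newblock {\em arXiv:2206.15018\/}.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:id}}
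\label{app:id}

\begin{proof}
  Let $(i,j)$ be an unobserved position in \eqref{eq:range}. Adjoining row $i$ and column $j$ to the rows and columns of $M$ gives submatrices
  \begin{equation*}
    \begin{bmatrix} u & M \\ \cA_{ij} & v \end{bmatrix} \text{ of } \cA
    \qquad \text{and} \qquad
    \begin{bmatrix} u & M \\ \cB_{ij} & v \end{bmatrix} \text{ of } \cB.
  \end{equation*}
  They share $u$, $v$ and $M$, which lie in the upper triangle because $\lz \le j$, $i \le n - \ly$ and $\lz \le n - \ly$. Both have rank at most $k$, while $M$ already has $k$ independent rows and $k$ independent columns. So the rows through $M$ span the rows of the first, and the columns through $M$ span the columns of the second:
  \begin{equation*}
    \begin{bmatrix} \cA_{ij} & v \end{bmatrix} = a \begin{bmatrix} u & M \end{bmatrix},
    \qquad
    \begin{bmatrix} u \\ \cB_{ij} \end{bmatrix} = \begin{bmatrix} M \\ v \end{bmatrix} b
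  \end{equation*}
  for some row vector $a$ and column vector $b$. Hence $\cA_{ij} = a u = a M b = v b = \cB_{ij}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
  Put $p = \lz$, $q = n - \ly$ and $D = \sum_{t=1}^{k-1} e_t e_{n+1-t}^T$. Since $(i,j)$ is outside \eqref{eq:range}, either $j < p$ or $i > q$. Choose a case that applies, and set
  \begin{align*}
    \cA & = D + (e_p + e_i) e_q^T && \text{if } j < p, \\
    \cA & = D + e_p (e_q + e_j)^T && \text{if } i > q.
  \end{align*}
  In both cases let $\cB = D + (e_p + e_i)(e_q + e_j)^T$. Then $\cB - \cA$ is non-zero exactly at $(i,j)$ and $(p,j)$ in the first case, and exactly at $(i,j)$ and $(i,q)$ in the second. These positions are below the diagonal, so $P_U(\cA) = P_U(\cB)$ and $\cA_{ij} \ne \cB_{ij}$.

  Both matrices are sums of $k$ rank one terms, so they have rank at most $k$. Since $k - 1 < p \le q < n - k + 2$, the rows $1, \dots, k-1, p$ and the columns $n, \dots, n-k+2, q$ select a $k \times k$ submatrix of their common block $M$. In this order, $D$ contributes $\diag(1, \dots, 1, 0)$. The other term of $\cA$ affects only the last column in the first case and only the last row in the second, and it makes the last diagonal entry positive. The submatrix is therefore triangular and nonsingular, so $M$, $\cA$ and $\cB$ all have rank exactly $k$.
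\end{proof}

\end{document}
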